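\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\convd}{\stackrel{d}{\longrightarrow}}
\newcommand{\convp}{\stackrel{\pr}{\longrightarrow}}

\begin{document}
\title{A short proof of the central limit theorem\\ for unbounded cluster functionals}
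\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Kulik obtained consistency and asymptotic normality of disjoint blocks
statistics of a regularly varying time series, for functionals that grow like a
power of the cluster length. Their proof relies on a general limit theorem in
which every block is trimmed and the trimmed blocks are coupled with independent
ones. We give a short, self-contained proof that leaves the blocks intact. Two
adjacent blocks rarely both contain a large value, and one covariance identity
turns this fact into a factorization of the characteristic function. The argument
needs strong mixing instead of absolute regularity, and it gives the optimal
exponent in the anticlustering condition.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Large values of a dependent time series tend to arrive in groups. The extremal
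index, the distribution of the group size and the mean duration of a group are
examples of \emph{cluster indices}. They are usually estimated by cutting the
sample into blocks and summing a functional over the blocks. Particular estimators
were studied in \cite{hsing,smith-weissman,robert}. The general theory is due to
Drees and Rootz\'en \cite{DR}, and its version for regularly varying time series
to Kulik and Soulier \cite{KS}.

Let $X=\{X_i,i\in\Z\}$ be stationary and regularly varying, with values in $\R^d$.
Choose thresholds $u_n$ and block lengths $r_n$, and put $w_n=\pr(|X_0|>u_n)$,
$m_n=\lfloor n/r_n\rfloor$ and
\[
\XX_j=u_n^{-1}\bigl(X_{(j-1)r_n+1},\dots,X_{jr_n}\bigr)\;.
\]
The empirical cluster measure and the empirical cluster process are given by
\[
\widetilde\nu_n^*(H)=\frac{1}{nw_n}\sum_{j=1}^{m_n}H(\XX_j)\;,\qquad
\widetilde{\mathbb G}_n(H)=\frac{1}{\sqrt{nw_n}}\sum_{j=1}^{m_n}
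\bigl\{H(\XX_j)-\E[H(\XX_j)]\bigr\}\;.
\]

\paragraph{Unbounded cluster functionals.}
Chen and Kulik \cite{CK} consider functionals $H$ dominated by the power $\gamma$
of the cluster length. Their main limit theorem, \cite[Theorem 4.1.1]{CK}, says
that $\widetilde\nu_n^*(H)$ is consistent for the cluster index $\nu^*(H)$ and that
the finite-dimensional distributions of $\widetilde{\mathbb G}_n$ have Gaussian
limits. It assumes a $\beta$-mixing rate and an anticlustering condition of order
$\gamma(2+\delta)$, $\delta>0$. Our purpose is to give a simpler proof of this
theorem, which is contained in Theorem \ref{thm:main} below.

\paragraph{The existing proof.}
Consecutive blocks touch, so mixing cannot be applied to them directly. The proof
in \cite{CK} leaves this difficulty to \cite[Theorem 10.2.1]{KS}. That result, like
\cite[Theorem 2.3]{DR}, rests on Bernstein's method. One trims $\ell_n=o(r_n)$
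observations from each block and couples the trimmed blocks with independent
copies. One must then show that the trimming errors, which are themselves
dependent, have a negligible sum. This requires a separate condition on $H$, which
is delicate when $H$ is unbounded; see Remark \ref{rem:trimming}.

\paragraph{A proof without trimming.}
Let $z_j=\exp\{\ii tH(\XX_j)/\sqrt{nw_n}\}$ and $\Pi_j=z_1\cdots z_j$. Then
\[
\cov(\Pi_{j-1},z_j)=\cov(\Pi_{j-2},z_j)
+\cov\bigl(\Pi_{j-2}(z_{j-1}-1),\,z_j-1\bigr)\;.
\]
In the first term a whole block separates the two variables, so mixing applies. In
the second, $(z_{j-1}-1)(z_j-1)$ vanishes unless two adjacent blocks both contain
an exceedance, which has probability $o(r_nw_n)$. Hence the characteristic function
of the sum factorizes asymptotically. This identity replaces the trimming, the
coupling and the analysis of the trimming errors. What remains is to compute the
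first two moments for one block, and consistency then follows from the central
limit theorem.

\paragraph{Earlier work.}
Our treatment of one block is a compact form of known arguments. The conditional
limit and the decomposition at the first exceedance come from \cite[Section 4]{BS}
and \cite[Theorems 6.1.4 and 6.2.5]{KS}, and the uniform integrability bound is
that of \cite[Lemma 3.3.3]{CK}. We prove all of them again. The use of uniform
integrability in place of a moment of order $2+\delta$ appears in
\cite[Corollary 2.4]{DR}.

Telescoping a characteristic function is classical \cite{VR}, and expansions in
the factors $z_j-1$ are used for $m$-dependent sums in \cite{heinrich}. The closest
work is that of G\'omez \cite{gomez}. Following \cite{BDLR}, he reduces the central
limit theorem for cluster functionals to $\sum_j|\cov(\Pi_{j-1},z_j)|\to0$, but he
verifies this condition by trimming the blocks. Exceedances in adjacent blocks are
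studied in \cite{CiK,CK2} in connection with sliding blocks estimators. The
contribution here is to use their rarity to dispense with trimming.

\subsection{Structure of the paper}
Section \ref{sec:prel} fixes the definitions. Results on one block are stated in
Section \ref{sec:one}, and the limit theorems in Section \ref{sec:weak}.
Section \ref{sec:proofs1} contains the entire proof of the main theorem. Apart from
textbook facts on weak convergence, it uses only the polar decomposition of the
tail process and the covariance inequality \eqref{eq:cov}.
Section \ref{sec:proofs2} is not needed for the main theorem. It applies the same
method to jump locations and to longer blocks.

\subsection{What is missing?}
As in \cite[Theorem 4.1.1]{CK}, convergence is finite-dimensional. We do not
discuss the equicontinuity criterion that is quoted without proof in
\cite[Theorem 4.1.2]{CK}. Our supplementary result on longer blocks contains
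\cite[Theorem 4.1.3]{CK} for $\ell$-dependent sequences, but for mixing sequences
it assumes a different rate; see Section \ref{sec:moderate}.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Fix a norm $|\cdot|$ on $\R^d$. Let $\ell_0$ be the space of $\R^d$-valued
sequences $x=\{x_i,i\in\Z\}$ that tend to zero as $|i|\to\infty$, with the norm
$x^*=\sup_i|x_i|$. We write $x_{i,k}$ for the sequence that equals $x$ at times
$i,\dots,k$ and zero elsewhere, and $x^*_{i,k}$ for its norm. Throughout the paper
$X$ is stationary and regularly varying, and
\begin{equation}\label{eq:R}
u_n\to\infty\;,\quad r_n\to\infty\;,\quad nw_n\to\infty\;,\quad
r_n/n\to0\;,\quad r_nw_n\to0\;.\tag{$\mathcal R$}
\end{equation}

\subsection{Tail process}
Let $\pr_n=\pr(\,\cdot\mid|X_0|>u_n)$, with expectation $\E_n$. By regular variation
there is a \emph{tail process} $Y$ such that, for every $k$, the law of
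$u_n^{-1}X_{-k,k}$ under $\pr_n$ converges weakly to that of $Y_{-k,k}$. The
variable $|Y_0|$ has a Pareto law on $(1,\infty)$ and is independent of $Y/|Y_0|$
\cite[Theorems 2.1 and 3.1]{BS}. Since the Pareto law has no atoms,
\begin{equation}\label{eq:noatom}
\pr(|Y_i|=1)=0\;,\qquad i\in\Z\;.
\end{equation}

\subsection{Classes of unbounded functions and cluster indices}
An \emph{exceedance} of $x\in\ell_0$ is a time $i$ with $|x_i|>1$. If $x^*>1$, let
$T_{\min}(x)$ and $T_{\max}(x)$ be the first and the last exceedance, and define the
\emph{cluster length} $\cL(x)=T_{\max}(x)-T_{\min}(x)+1$. If $x^*\le1$, all three
are set to zero. By convention, $\cL^0(x)=\one\{x^*>1\}$.

\begin{definition}
For $\gamma\ge0$, $\cH(\gamma)$ is the vector space of shift-invariant Borel maps
$H:\ell_0\to\R$ that are almost surely continuous at $Y$ and satisfy
$|H|\le C_H\cL^\gamma$ for some constant $C_H>0$.
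\end{definition}

This space contains the class of the same name in \cite{CK}. There $H$ is required
to be a function of the finite string between the first and the last exceedance,
which is stronger than shift invariance. Continuity refers to the norm of $\ell_0$,
so continuity in the product topology is sufficient.

Put $B=\{x\in\ell_0:x^*_{-\infty,-1}\le1\}$. As in \cite[(2.4)--(2.5)]{CK}, the
\emph{cluster index} of $H$ and the candidate extremal index are
\[
\nu^*(H)=\E[H(Y)\one_B(Y)]\;,\qquad \vartheta=\pr(Y\in B)\;.
\]
Lemma \ref{lem:origin} shows that $Y\in\ell_0$ almost surely under our assumptions.

\subsection{Anticlustering conditions}
Condition $\cS^{(\gamma)}$, introduced in \cite{CK}, requires that for all $a,b>0$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{h=k}^{r_n}h^\gamma\,
\pr(|X_0|>au_n,\,|X_h|>bu_n)=0\;.
\]
It becomes stronger as $\gamma$ increases. By the union bound and stationarity,
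$\cS^{(0)}$ implies the condition of Davis and Hsing \cite{DH}, which we use in the
following form: for all $\epsilon>0$,
\begin{equation}\label{eq:AC}
\lim_{k\to\infty}\limsup_{n\to\infty}
\pr_n\Bigl(\max_{k\le|h|\le r_n}|X_h|>\epsilon u_n\Bigr)=0\;.\tag{$\mathcal{AC}$}
\end{equation}

\subsection{Dependence assumptions}
For $k\ge0$, let $\alpha_k$ be the supremum of $|\pr(E\cap F)-\pr(E)\pr(F)|$ over
$E\in\sigma(X_i,i\le0)$ and $F\in\sigma(X_i,i\ge k)$. Our mixing condition is that
there are integers $\ell_n$ with
\begin{equation}\label{eq:M}
\ell_n\to\infty\;,\qquad \ell_n/r_n\to0\;,\qquad (n/r_n)\,\alpha_{\ell_n}\to0\;.
\tag{$\mathcal M$}
\end{equation}
The assumption in \cite{CK} is the same, with the larger coefficient
$\beta_{\ell_n}$ in place of $\alpha_{\ell_n}$. Note that \eqref{eq:M} gives
$m_n\alpha_{r_n}\to0$.

For complex variables we write $\cov(Z,Z')=\E[ZZ']-\E[Z]\E[Z']$. If $|Z|,|Z'|\le1$
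and $Z$, $Z'$ are measurable with respect to the two $\sigma$-fields above, then
\begin{equation}\label{eq:cov}
|\cov(Z,Z')|\le16\,\alpha_k\;.
\end{equation}
This is \cite[Theorem 17.2.1]{IL}, applied to real and imaginary parts.

\subsection{Notation for blocks}
Each block $\XX_j$, $j\in\Z$, is viewed as an element of $\ell_0$ supported on the
times $1,\dots,r_n$. We set
\[
A_j=\{\XX_j^*>1\}\;,\qquad s_j=T_{\min}(\XX_j)\;,\qquad t_j=T_{\max}(\XX_j)\;,
\qquad \cL_j=\cL(\XX_j)\;.
\]
Then $\pr(A_j)\le r_nw_n$, and $H(\XX_j)=0$ outside $A_j$ for $H\in\cH(\gamma)$.

\section{Convergence of unbounded cluster functionals}\label{sec:one}
The three lemmas below correspond to Corollary 3.3.4 (with Lemma 3.3.3),
Lemma 3.2.2 and Lemma 3.3.5 of \cite{CK}. Only the first is used for the main
theorem.

\subsection{Functionals dominated by the cluster length}
\begin{lemma}\label{lem:one}
Assume $\cS^{(\gamma)}$ and let $H\in\cH(\gamma)$. Then $\nu^*(|H|)<\infty$,
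\[
\lim_{n\to\infty}\frac{\E[H(\XX_1)]}{r_nw_n}=\nu^*(H)\quad\text{and}\quad
\lim_{K\to\infty}\limsup_{n\to\infty}
\frac{\E[|H(\XX_1)|\one\{|H(\XX_1)|>K\}]}{r_nw_n}=0\;.
\]
\end{lemma}

\subsection{Location of jumps}
\begin{lemma}\label{lem:jumps}
Assume \eqref{eq:AC}. Let $G\in\cH(0)$, let $f$ be continuous on $[0,1]$, and let
$\tau$ be $s_1$ or $t_1$. Then
\[
\lim_{n\to\infty}\frac{\E[f(\tau/r_n)G(\XX_1)]}{r_nw_n}=\nu^*(G)\int_0^1f(y)\,dy\;.
\]
\end{lemma}

\subsection{Moments of the cluster length for longer blocks}
For $p>0$, say that $\cD^{(p)}$ holds if
\[
\sum_{h=0}^{r_n}(h+1)^p\min(w_n,\alpha_h)=o(r_n^{p+1}w_n^2)\;.
\]
This follows from the hypotheses of \cite[Lemma 3.3.5]{CK}, namely that
$r_n^{p+1}w_n\to\infty$ and that either $X$ is $\ell$-dependent or
$\sum_{h=1}^{r_n}h^p\beta_h=o(r_n^{p+1}w_n^2)$.

\begin{lemma}\label{lem:large}
Assume \eqref{eq:AC} and $\cD^{(p)}$. Then
\[
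\lim_{n\to\infty}\frac{\E[\cL_1^p]}{r_n^{p+2}w_n^2}=\frac{\vartheta^2}{(p+1)(p+2)}\;.
\]
\end{lemma}

\section{Weak convergence of empirical cluster processes}\label{sec:weak}
\subsection{Small blocks scenario: the main theorem}
\begin{theorem}\label{thm:main}
Let $X$ be a stationary, regularly varying $\R^d$-valued time series and let
$\gamma\ge0$. Assume \eqref{eq:R}, \eqref{eq:M} and $\cS^{(2\gamma)}$. Then:
\begin{itemize}
\item $\widetilde\nu_n^*(H)\convp\nu^*(H)$ for every $H\in\cH(\gamma)$;
\item the finite-dimensional distributions of
$\{\widetilde{\mathbb G}_n(H),H\in\cH(\gamma)\}$ converge to those of a centered
Gaussian process with covariance $\nu^*(HH')$.
\end{itemize}
\end{theorem}
This implies \cite[Theorem 4.1.1]{CK}, because $\alpha_k\le\beta_k$ and
$\cS^{(\gamma(2+\delta))}$ implies $\cS^{(2\gamma)}$. The exponent $2\gamma$ cannot
be lowered; see Remark \ref{rem:sharp}.

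\subsection{Moderate and large blocks scenarios}\label{sec:moderate}
\begin{theorem}\label{thm:moderate}
Let $\gamma>0$. Assume \eqref{eq:R}, \eqref{eq:M}, \eqref{eq:AC}, $\cD^{(2\gamma)}$
and $nr_nw_n^2\to\infty$. Then
\[
\frac{1}{w_n\sqrt{nr_n^{2\gamma+1}}}\sum_{j=1}^{m_n}
\bigl\{\cL_j^\gamma-\E[\cL_j^\gamma]\bigr\}\convd
N\Bigl(0,\frac{\vartheta^2}{(2\gamma+1)(2\gamma+2)}\Bigr)\;.
\]
\end{theorem}
Together with Remark \ref{rem:consistency}, this contains the $\ell$-dependent case
of \cite[Theorem 4.1.3]{CK}. In the mixing case that theorem lists the rate of
\cite[Lemma 3.3.5]{CK} for $p=(2+\delta)\gamma$, while its proof also applies the
lemma with $p=2\gamma$. The rate for $p=2\gamma$ suffices here. We make no claim
when only the listed rate holds.

\subsection{Location of jumps}
\begin{theorem}\label{thm:jumps}
Let $\gamma>0$ and assume \eqref{eq:R}, \eqref{eq:M} and \eqref{eq:AC}. Then:
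\begin{itemize}
\item $r_n^{-\gamma}\widetilde\nu_n^*(T_{\max}^\gamma G)\convp\nu^*(G)/(\gamma+1)$
for every $G\in\cH(0)$;
\item the finite-dimensional distributions of
$\{r_n^{-\gamma}\widetilde{\mathbb G}_n(T_{\max}^\gamma G),G\in\cH(0)\}$ converge to
those of a centered Gaussian process with covariance $\nu^*(GG')/(2\gamma+1)$.
\end{itemize}
\end{theorem}
This is \cite[Theorem 4.2.1]{CK}. The covariance is printed there with denominator
$\gamma+1$, but the variance computation preceding that statement gives $2\gamma+1$,
as we do.

\section{Proofs I -- the main theorem}\label{sec:proofs1}
From now on we drop the index $n$ from $u_n$, $r_n$, $w_n$, $m_n$ and $\ell_n$.

\subsection{One block}
Let $U_n$ be uniform on $\{1,\dots,r\}$ and independent of $X$, and let
\[
W_n=u^{-1}X_{1-U_n,\,r-U_n}
\]
be a block placed at random around the origin. Let $\Psi(i,x)\ge0$ be Borel and
shift-invariant in $x$. Split $A_1$ according to the first exceedance $i$, and shift
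time by $i$:
\begin{align}
\E[\Psi(s_1,\XX_1)\one_{A_1}]
&=\sum_{i=1}^r\E\bigl[\Psi(i,u^{-1}X_{1-i,r-i})
\one\{X^*_{1-i,-1}\le u<|X_0|\}\bigr]\notag\\
&=rw\,\E_n[\Psi(U_n,W_n)\one_B(W_n)]\;.\label{eq:first}
\end{align}

\begin{lemma}\label{lem:origin}
Assume \eqref{eq:AC}. Then $Y\in\ell_0$ almost surely and, under $\pr_n$,
$(U_n/r,W_n)\convd(U,Y)$ in $[0,1]\times\ell_0$, where $U$ is uniform on $[0,1]$ and
independent of $Y$. Moreover, $\one_B$ and $\cL$ are almost surely continuous at $Y$.
\end{lemma}
\begin{proof}
For $k\le k'$ and $\epsilon>0$, the portmanteau theorem gives
\[
\pr\Bigl(\max_{k\le|h|\le k'}|Y_h|>\epsilon\Bigr)\le
\limsup_{n\to\infty}\pr_n\Bigl(\max_{k\le|h|\le r}|X_h|>\epsilon u\Bigr)
=:\delta_k(\epsilon)\;,
\]
and $\delta_k(\epsilon)\to0$ by \eqref{eq:AC}. Letting $k'\to\infty$ and then
$k\to\infty$ shows that $Y\in\ell_0$, that is, $Y_{-k,k}\to Y$ in norm, almost surely.

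For fixed $k$, the event $\{k<U_n\le r-k\}$ has probability tending to one, and on it
$W_n$ agrees with $u^{-1}X$ at times $-k,\dots,k$. Hence
\[
\limsup_{n\to\infty}\pr_n\bigl((W_n-u^{-1}X_{-k,k})^*>\epsilon\bigr)
\le\delta_k(\epsilon)\;.
\]
Also $(U_n/r,u^{-1}X_{-k,k})\convd(U,Y_{-k,k})$ by the definition of $Y$. These are
the hypotheses of the approximation theorem \cite[Theorem 3.2]{billingsley}, which
gives the convergence.

Finally, \eqref{eq:noatom} and $Y\in\ell_0$ give $\inf_i\bigl||Y_i|-1\bigr|>0$ almost
surely. All sequences close enough to $Y$ therefore have the same exceedances as $Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Put $V_n=H(W_n)\one_B(W_n)$ and $V=H(Y)\one_B(Y)$. By \eqref{eq:first} and linearity,
the two ratios in the lemma equal $\E_n[V_n]$ and $\E_n[|V_n|\one\{|V_n|>K\}]$. By
Lemma \ref{lem:origin} and continuous mapping, $V_n\convd V$ under $\pr_n$.

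Let $k\ge1$. If $|V_n|>C_Hk^\gamma$, then the first exceedance of $W_n$ is at time
$0$, the last one is at some time $h\in[k,r]$, and $|V_n|\le C_H(h+1)^\gamma$. Thus
\[
\E_n\bigl[|V_n|\one\{|V_n|>C_Hk^\gamma\}\bigr]
\le C_H\sum_{h=k}^r(2h)^\gamma\,\pr_n(|X_h|>u)\;.
\]
By $\cS^{(\gamma)}$, this proves the second limit. Each $V_n$ is bounded, so the
sequence $V_n$ is uniformly integrable. Hence $\E|V|<\infty$ and
$\E_n[V_n]\to\E[V]=\nu^*(H)$.
\end{proof}

\subsection{Adjacent blocks}
The next result replaces Bernstein's method.

\begin{proposition}\label{prop:adjacent}
Let $\eta_j=f_n(\XX_j)$ with real Borel functions $f_n$. Assume that $m\alpha_r\to0$
and
\begin{itemize}
\item[\rm(a)] $m\E[\eta_1^2]\to\sigma^2<\infty$, and
$m\E[\eta_1^2\one\{|\eta_1|>\epsilon\}]\to0$ for all $\epsilon>0$;
\item[\rm(b)] $m\E|\eta_1\eta_2|+m(\E|\eta_1|)^2\to0$.
\end{itemize}
Then $\sum_{j=1}^m(\eta_j-\E[\eta_j])\convd N(0,\sigma^2)$.
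\end{proposition}
\begin{proof}
Fix $t\in\R$ and put $z_j=e^{\ii t\eta_j}$, $\Pi_0=1$, $\Pi_j=z_1\cdots z_j$. For
$j\ge2$,
\[
\E[\Pi_j]-\E[\Pi_{j-1}]\E[z_1]
=\cov(\Pi_{j-2},z_j)+\cov\bigl(\Pi_{j-2}(z_{j-1}-1),\,z_j-1\bigr)\;.
\]
Bound the first covariance by \eqref{eq:cov}, and the second by using
$|z_j-1|\le|t\eta_j|$. Since $|\E[z_1]|\le1$, the errors add up over $j$, and
\begin{equation}\label{eq:factor}
\bigl|\E[\Pi_m]-(\E[z_1])^m\bigr|
\le m\bigl\{16\alpha_r+t^2\E|\eta_1\eta_2|+t^2(\E|\eta_1|)^2\bigr\}\to0\;.
\end{equation}

The rest is the usual computation for independent summands. Put $\mu=t\E[\eta_1]$.
The inequality $|e^{\ii y}-1-\ii y+y^2/2|\le\min(|y|^3,y^2)$ and (a) give
\[
\E[z_1]=1+\ii\mu-\frac{t^2\sigma^2}{2m}+o(1/m)\;.
\]
By (b), $\mu^2=o(1/m)$, so $e^{-\ii\mu}\E[z_1]=1-t^2\sigma^2/(2m)+o(1/m)$. In view of
\eqref{eq:factor}, the characteristic function $e^{-\ii m\mu}\E[\Pi_m]$ of the
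centered sum tends to $e^{-t^2\sigma^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H\in\cH(\gamma)$ and $\xi_j=H(\XX_j)$. Lemma \ref{lem:one}, applied to
$H^2\in\cH(2\gamma)$, gives
\begin{equation}\label{eq:second}
\frac{\E[\xi_1^2]}{rw}\to\sigma^2\;,\qquad
\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\E[\xi_1^2\one\{|\xi_1|>K\}]}{rw}=0\;,
\end{equation}
with $\sigma^2=\nu^*(H^2)$. We apply Proposition \ref{prop:adjacent} to
$\eta_j=\xi_j/\sqrt{nw}$. Since $m/(nw)\sim1/(rw)$ and $nw\to\infty$, condition (a)
follows from \eqref{eq:second}.

For (b), observe that an exceedance in the first block is either among its last
$\ell$ times or at distance more than $\ell$ from the second block. Therefore
\begin{equation}\label{eq:rare}
\pr(A_1\cap A_2)\le\ell w+(rw)^2+\alpha_\ell=o(rw)\;,
\end{equation}
where we used $\alpha_\ell=o(r/n)$ and $nw\to\infty$. As $\xi_j$ vanishes outside
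$A_j$ and $|\xi_1\xi_2|\le\max(\xi_1^2,\xi_2^2)$, we have for every $K$
\[
\E|\xi_1\xi_2|\le K^2\pr(A_1\cap A_2)+2\E[\xi_1^2\one\{|\xi_1|>K\}]\;.
\]
Divide by $rw$, and let $n\to\infty$ and then $K\to\infty$. This gives
$\E|\xi_1\xi_2|=o(rw)$. By the Cauchy--Schwarz inequality,
$(\E|\xi_1|)^2\le\pr(A_1)\E[\xi_1^2]=O(r^2w^2)=o(rw)$. So (b) holds, and
\[
\widetilde{\mathbb G}_n(H)\convd N(0,\nu^*(H^2))\;.
\]
Since $\widetilde{\mathbb G}_n$ is linear on the vector space $\cH(\gamma)$, the
Cram\'er--Wold device gives the finite-dimensional convergence, with covariance
$\nu^*(HH')$. Finally, by Lemma \ref{lem:one} applied to $H$,
\[
\widetilde\nu_n^*(H)=\frac{mr}{n}\,\frac{\E[\xi_1]}{rw}
+\frac{\widetilde{\mathbb G}_n(H)}{\sqrt{nw}}\convp\nu^*(H)\;.\qedhere
\]
\end{proof}

\section{Proofs II -- jump locations and longer blocks}\label{sec:proofs2}
\subsection{Location of jumps}
\begin{proof}[Proof of Lemma \ref{lem:jumps}]
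Extend $f$ to a bounded continuous function on $\R$. On $A_1$ we have
$t_1=s_1+\cL_1-1$. By \eqref{eq:first}, the ratio in the lemma equals
$\E_n[f(\tau_n/r)G(W_n)\one_B(W_n)]$, where $\tau_n$ is $U_n$ or $U_n+\cL(W_n)-1$.
By Lemma \ref{lem:origin}, $\cL(W_n)$ is tight, so $(\tau_n/r,W_n)\convd(U,Y)$ in
both cases. The integrand is bounded and almost surely continuous at $(U,Y)$, so the
limit is $\E[f(U)]\nu^*(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jumps}]
The variables $\xi_j=(t_j/r)^\gamma G(\XX_j)$ are bounded uniformly in $n$ and vanish
outside $A_j$. Lemma \ref{lem:jumps} gives
$\E[\xi_1^p]/(rw)\to\nu^*(G^p)/(p\gamma+1)$ for $p=1,2$. Hence \eqref{eq:second}
holds with $\sigma^2=\nu^*(G^2)/(2\gamma+1)$, and the proof of Theorem \ref{thm:main}
applies from that point on.
\end{proof}

\subsection{Longer blocks}
\begin{proof}[Proof of Lemma \ref{lem:large}]
Let $E\in\sigma(X_h,h\le0)$, $F\in\sigma(X_h,h>r)$ and $1\le i\le k\le r$. The event
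$E\cap\{s_1=i\}$ depends on times up to $i$, and $\{t_1=k\}\cap F$ on times from $k$
on. Each has probability at most $w$, so their indicators have covariance at most
$\min(w,\alpha_{k-i})$ in absolute value. By $\cD^{(p)}$, uniformly in $E$ and $F$,
\begin{equation}\label{eq:ends}
\E[\cL_1^p\one_{E\cap F}]=\sum_{1\le i\le k\le r}(k-i+1)^p\,
\pr(E,s_1=i)\,\pr(t_1=k,F)+o(r^{p+2}w^2)\;.
\end{equation}
Take $E=F=\Omega$. By Lemma \ref{lem:jumps} with $G=\cL^0$, the measures
$\pr(s_1/r\in\cdot\,,A_1)/(rw)$ and $\pr(t_1/r\in\cdot\,,A_1)/(rw)$ converge weakly
to $\vartheta$ times Lebesgue measure on $[0,1]$. Their product converges too, so
\[
\frac{\E[\cL_1^p]}{r^{p+2}w^2}\to\vartheta^2\int_0^1\!\!\int_0^1(y-x)_+^p\,dx\,dy
=\frac{\vartheta^2}{(p+1)(p+2)}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moderate}]
Apply Proposition \ref{prop:adjacent} to
$\eta_j=\cL_j^\gamma/(w\sqrt{nr^{2\gamma+1}})$. Condition (a) follows from
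Lemma \ref{lem:large} with $p=2\gamma$ and from $0\le\eta_j\le(nrw^2)^{-1/2}\to0$.
For (b), we have $m(\E[\eta_1])^2\le\pr(A_1)\,m\E[\eta_1^2]\to0$. Moreover,
$\cL_1^\gamma\cL_2^\gamma\le\cL_1^{2\gamma}\one_{A_2}+\cL_2^{2\gamma}\one_{A_1}$.
Stationarity and \eqref{eq:ends}, with $(E,F)=(\Omega,A_2)$ and $(A_0,\Omega)$, give
\[
\E[\cL_1^\gamma\cL_2^\gamma]
\le2r^{2\gamma}\pr(A_1)\pr(A_1\cap A_2)+o(r^{2\gamma+2}w^2)\;.
\]
By \eqref{eq:rare} this is $o(r^{2\gamma+2}w^2)$, that is, $m\E[\eta_1\eta_2]\to0$.
\end{proof}

\subsection{Additional comments}
\begin{remark}\label{rem:trimming}
In \cite[Section 6]{CK}, the trimming error
$|H(u^{-1}X_{1,r})-H(u^{-1}X_{1,r-\ell})|$ is bounded by the indicator of an
exceedance among the last $\ell$ times. This bound fails for $H=\cL$: if the only
exceedances are at times $1$ and $r$, the error is $r-1$. A proof by trimming thus
needs a further estimate. The error does not occur in Section \ref{sec:proofs1}.
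\end{remark}

\begin{remark}\label{rem:consistency}
Consistency in Theorem \ref{thm:main} holds with $\cS^{(\gamma)}$ in place of
$\cS^{(2\gamma)}$. Indeed, the theorem applies to
$H_K=\max(-K,\min(H,K))\in\cH(0)$. By Lemma \ref{lem:one}, both
$\limsup_n\E|\widetilde\nu_n^*(H)-\widetilde\nu_n^*(H_K)|$ and $\nu^*(|H-H_K|)$ tend
to zero as $K\to\infty$.
\end{remark}

\begin{remark}\label{rem:sharp}
For $\gamma>0$, the central limit theorem in Theorem \ref{thm:main} can fail if
$\cS^{(p)}$ is assumed only for all $p<2\gamma$. We use the calculation of
\cite[Remark 5.3]{CK}. Let the $X_i$ be independent Pareto variables, let
$r=\lfloor\log n\rfloor$, and choose $u$ so that $w=r^{-2\gamma-1}$. Then
\eqref{eq:R} and \eqref{eq:M} hold. The expression in $\cS^{(p)}$ is $O(r^{p+1}w)$,
so $\cS^{(p)}$ holds for $p<2\gamma$. We have $\pr(\cL_1=1)\sim rw$ and
$\pr(\cL_1=h+1)=(r-h)w^2(1-w)^{r-h-1}$ for $1\le h<r$. Hence
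\[
\frac{\E[\cL_1^{2\gamma}]}{rw}\to1+\int_0^1y^{2\gamma}(1-y)\,dy>1\;.
\]
The blocks are independent and $r^\gamma/\sqrt{nw}\to0$. By
Proposition \ref{prop:adjacent}, $\widetilde{\mathbb G}_n(\cL^\gamma)$ is
asymptotically normal with this variance, whereas $\nu^*(\cL^{2\gamma})=1$.
\end{remark}

\end{document}
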